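\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{cond}{Condition}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{The cost of discarding increments in Gibbs posterior inference on a L\'evy density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Martin's Gibbs posterior for a L\'evy density on a window depends only on those increments of the process that land in the window. We ask how much is lost by discarding the others. For every equally spaced high-frequency sampling scheme, we find the exact minimax rate when only the increments in the window are retained, and also when all increments above a possibly vanishing threshold are retained. The loss can be polynomial in the spacing $\Delta$, and no time horizon removes it, because processes with different L\'evy densities can produce retained data with exactly the same law. A modified Gibbs posterior attains each rate, adaptively and without logarithmic factors. As a consequence, the exponents in the sampling conditions $n\Delta^{5/3}=O(1)$, $n\Delta^2=O(1)$, and $n\Delta^3=O(1)$ are all sharp, under three different assumptions on the jumps just outside the window.
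\end{abstract}

\section{Introduction}

When an asset price is modeled by a L\'evy process, the frequency of jumps of a given size is described by the L\'evy density. Suppose we want to learn this density on a window $D$ away from the origin, from $n$ increments over time steps of length $\Delta$. For small $\Delta$, an increment in $D$ is usually close to a single jump of about the same size, so a natural strategy is to keep those increments and treat them as jumps. The projection estimators of Figueroa-L\'opez (2009) work this way, as does the Gibbs posterior that Wang and Martin (2021) built from them. The appeal is that the drift, the volatility, and the jumps outside $D$ never have to be modeled.

If $\Delta$ vanishes quickly enough, then the strategy is known to achieve the rate available under continuous observation. Three sufficient conditions appear in Wang and Martin (2021), namely boundedness of $n\Delta^3$, of $n\Delta^2$, and of $n\Delta^{5/3}$. They leave open whether the last is an artifact of their proof or of their basis. Behind this lies a question that involves neither: {\em how much information about the L\'evy density is contained in the increments that these methods keep?}

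We answer it by computing minimax rates over all procedures that see only the retained increments. Write $t_n=n\Delta$. Suppose that the density has smoothness $\alpha>\frac12$ on $D$, and that no regularity is assumed elsewhere. If the increments in $D$ are retained, then the rate is
\[ t_n^{-\alpha/(2\alpha+1)}+\Delta^{2\alpha/(2\alpha+5)}. \]
If all increments of magnitude above a threshold $\rho\ge\Delta^{1/2}$ are retained, then the rate is
\[ t_n^{-\alpha/(2\alpha+1)}+\min\{\rho^\alpha,\Delta^{2\alpha/(2\alpha+5)}\}+\Delta^{4\alpha/(2\alpha+9)}+\Delta. \]
In both cases the part that depends on $\Delta$ is polynomially larger than with the complete sample. So the small increments carry information about the large jumps that the large increments cannot replace. We also find the exact rates under additional regularity outside $D$, and we construct Gibbs posteriors that attain all of these rates without knowledge of $\alpha$.

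Section~\ref{S:background} describes the model and earlier work, and Section~\ref{S:gibbs} constructs the posterior. The three theorems are in Section~\ref{S:theory}. Section~\ref{S:practical} covers computation and compares the rates in an example, and Section~\ref{S:discuss} lists some open questions. The theorems are proved in Appendix~\ref{A:thm} and the supporting lemmas in Appendix~\ref{A:lem}.

\section{Background}
\label{S:background}

\subsection{Model}

Let $X$ be a L\'evy process with triplet $(\mu,\sigma,\Psi)$, relative to the truncation $x1_{|x|<1}$. Its increments $Y_i=X(i\Delta)-X((i-1)\Delta)$, $i=1,\dots,n$, are iid copies of $Y=X(\Delta)$. Given a {\em retention set} $O\subset\RR\setminus\{0\}$, the retained data are
\[ Z_i=Y_i\,1(Y_i\in O),\quad i=1,\dots,n. \]

Fix $0<a'<a<b<b'$, and put $D=[a,b]$ and $D'=[a',b']$. Let $d(x)$ be the distance from $x$ to $D$. We write $\|\cdot\|$ for the $L_2(D)$ norm and $\|\cdot\|_p$ for the $L_p(\RR)$ norm. For a fixed integer $r$, an index $\alpha<r$, and an interval $I$, define the Besov norm
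\[ \|g\|_{\alpha,I}=\|g\|_{L_2(I)}+\sup_{y>0}y^{-\alpha}\|\nabla_y^rg\|_{L_2(I\cap(I-ry))}, \]
where $\nabla_y^r$ is the $r$th difference with step $y$. Every process we consider satisfies
\begin{equation}\label{eq:size}
|\mu|+\sigma^2+\int(1\wedge x^2)\,\Psi(dx)\le B.
\end{equation}
We use two kinds of classes.
\begin{itemize}
\item For $\kappa\in[0,1]$, the class $\cP_\kappa$ requires that $\Psi$ have a density $\psi^\star$ on $D$ with $\|\psi^\star\|_{\alpha,D}\le B$, and that
\begin{equation}\label{eq:kappa}
\Psi(\{x:0<d(x)\le y\})\le By^\kappa,\quad 0<y\le a/2.
\end{equation}
For $\kappa=0$, this follows from \eqref{eq:size} up to a constant, so no regularity is imposed outside $D$. For $\kappa=1$, it covers densities that are bounded near $D$.
\item The class $\cP'$ requires that $\Psi$ have a density $\psi^\star$ on the wider window $D'$, with $\|\psi^\star\|_{\alpha,D'}\le B$.
\end{itemize}
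Outside these windows, $\Psi$ need not have a density.

\subsection{Existing approaches}

Under continuous observation, the minimax rate is $t_n^{-\alpha/(2\alpha+1)}$. Figueroa-L\'opez (2009, 2011) estimates $\int f\psi^\star$ by $t_n^{-1}\sum_if(Y_i)$, for basis functions $f$ supported in $D$, and recovers that rate when $n\Delta^2=O(1)$. Ueltzh\"ofer and Kl\"uppelberg (2011) give an adaptive version. Wang and Martin (2021) exponentiate the corresponding quadratic contrast, and obtain adaptive posterior concentration, up to a factor $(\log t_n)^{1/2}$, when $n\Delta^{5/3}=O(1)$. These methods have $O=D$. Duval and Mariucci (2021) retain the increments above a threshold. For their estimator, the small jumps contribute extra error terms, and the preprint remarks that lower bounds are unknown when those terms dominate. Vanishing thresholds are a standard device in high-frequency statistics (Mancini, 2009).

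The closest comparison of such methods with full-sample methods that we know of is in Nickl et al.\ (2016). They observe that the bias of the counting estimator of the tail of $\Psi$ calls for $n\Delta^3\to0$, while a spectral estimator tolerates coarser sampling. That observation concerns one estimator, and leaves open whether the same increments could be put to better use. Full-sample methods for the density include the convolution corrections of Duval (2013) and the spectral estimator of Kappus (2015). We are not aware of earlier minimax lower bounds that account for the discarding.

The problem has some resemblance to density estimation under contamination (Liu and Gao, 2019), where lower bounds also come from pairs of models with identical laws. Here the contamination cannot be chosen freely, since both laws must be infinitely divisible. To arrange this we use convolution logarithms, as in decompounding (Buchmann and Gr\"ubel, 2003), and a classical log-convexity criterion.

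\section{Gibbs posterior distribution}
\label{S:gibbs}

We keep the quadratic loss and hierarchical prior of Wang and Martin (2021), with three changes. The test functions vanish near the edges of $D$, a correction is applied when the retained data allow it, and the prior penalizes discretization bias as well as dimension.

At level $j\ge0$, split $D$ into cells of width $h_j=(b-a)2^{-j}$. Let $\cS_j$ be the space of piecewise polynomials of degree less than $r$ on these cells. It has dimension $K_j=r2^j$ and an orthonormal basis $(f_{jk})$ of rescaled Legendre polynomials. On a reference cell, choose $r$ smooth functions that are supported in the middle half and biorthogonal to the Legendre basis; a bump function times suitable polynomials will do. Rescaling them gives functions $\tilde f_{jk}$ with $\int\tilde f_{jk}f_{jk'}=1(k=k')$. We use levels $0,\dots,J$, where $J$ is the largest $j$ with $2^j\le t_n$ and $h_j\ge\Delta^{1/2}$.

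Some levels will be designated as {\em corrected}. With $N=\lfloor n/2\rfloor$, define
\begin{align*}
c_f(x,y)&=f(x+y)-f(x)-f(y)-f'(x)\sin y-f'(y)\sin x,\\
\hat\Psi_j(f)&=\frac1{t_n}\sum_{i=1}^nf(Z_i)-\frac{1(j\text{ is corrected})}{2N\Delta}\sum_{i=1}^Nc_f(Z_{2i-1},Z_{2i}),\\
\hat\psi_j&=\sum_{k=1}^{K_j}\hat\Psi_j(\tilde f_{jk})\,f_{jk}.
\end{align*}
The first three terms of $c_f$ account for two jumps falling in one time step. The sine terms offset the drift that thresholding creates.

Parametrize $\psi=\sum_{j\le J}\theta_j$ with $\theta_j\in\cS_j$. Set $\hat\theta_j=\hat\psi_j-\hat\psi_{j-1}$, where $\hat\psi_{-1}=0$, and take the empirical risk
\[ R_n(\theta)=\sum_{j\le J}\{\|\theta_j\|^2-2\langle\theta_j,\hat\theta_j\rangle\}. \]
Given bias allowances $\gamma_j$, specified below, and a penalty $\beta>0$, let
\[ e_j^2=2^j/t_n+\gamma_j^2,\qquad w_j=\tfrac12\exp(-\beta t_ne_j^2). \]
Under the prior $\Pi$, the $\theta_j$ are independent, and $\theta_j=0$ with probability $1-w_j$. Otherwise $\theta_j$ has a standard exponential length and an independent uniform direction. The use of blockwise priors to avoid logarithmic factors is due to Hoffmann et al.\ (2015) and Gao and Zhou (2016). For a learning rate $\omega>0$, the Gibbs posterior is
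\[ \Pi_n(d\theta)\propto e^{-\omega t_nR_n(\theta)}\,\Pi(d\theta). \]

\section{Gibbs posterior concentration rates}
\label{S:theory}

\subsection{Setup and objectives}

We say that {\em $\Pi_n$ attains the exact rate $\eps_n$ over $\cP$} if two statements hold.
\begin{itemize}
\item[(U)] Whenever $M_n^2/\beta\to\infty$,
\[ \sup_{\cP}\E\,\Pi_n(\{\psi:\|\psi-\psi^\star\|>M_n\eps_n\})\to0. \]
\item[(L)] There is $c>0$ such that, for all large $n$, every random distribution $\widetilde\Pi_n$ computed from $Z_1,\dots,Z_n$ satisfies
\[ \sup_{\cP}\E\,\widetilde\Pi_n(\{\psi:\|\psi-\psi^\star\|>c\eps_n\})\ge c. \]
\end{itemize}
Point estimators are covered by (L), as degenerate distributions. The following condition is common to all three theorems.

\begin{cond}\label{c:all}
\mbox{}
\begin{enumerate}
\item $\Delta\to0$ and $t_n\to\infty$.
\item $\frac12<\alpha<r$, and $B$ exceeds a constant depending on $(\alpha,r,D,D')$.
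\item $\omega$ is fixed and $\beta\ge C^2\omega$, where $C$ depends on $(\alpha,B,r,D,D')$ and the reference functions, and is specified in Appendix~\ref{A:upper}.
\end{enumerate}
\end{cond}

No further relation between $n$ and $\Delta$ is needed. The constant $C$ is bounded for $\alpha$ in compact subsets of $(\frac12,r)$, so one fixed $\beta$ gives adaptation over any such range. Alternatively, letting $\beta\to\infty$ arbitrarily slowly removes all dependence on $\alpha$ and $B$.

Two length scales will appear:
\[ \eta_1=\Delta^{2/(2\alpha+5-2\kappa)},\qquad\eta_2=\Delta^{4/(2\alpha+9-2\kappa)}. \]
They solve $(\Delta/\eta_q^2)^q\eta_q^\kappa=\eta_q^{\alpha+1/2}$ for $q=1,2$. Since $\alpha>\frac12$, we have $\Delta^{1/2}\ll\eta_2\ll\eta_1$, with polynomial gaps.

\subsection{Case 1: Increments in the window}

\begin{cond}\label{c:one}
$O=D$, no level is corrected, and $\gamma_j=\Delta h_j^{\kappa-5/2}$.
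\end{cond}

\begin{thm}\label{t:one}
Under Conditions~\ref{c:all} and \ref{c:one}, $\Pi_n$ attains the exact rate
\[ \eps_n=t_n^{-\alpha/(2\alpha+1)}+\eta_1^\alpha \]
over $\cP_\kappa$.
\end{thm}

The second term has a simple interpretation. Jumps with sizes within distance $h$ outside the window can have rate $h^\kappa$. With probability of order $\Delta/h^2$, such a jump shares its time step with a small jump of size $h$, which moves the increment into $D$. The result looks like a genuine bump of $\psi^\star$ with width $h$. Smoothness permits such a bump to have mass up to $h^{\alpha+1/2}$, and the two masses match at $h=\eta_1$.

By Theorem~\ref{t:one}, the continuous-observation rate is attainable if and only if
\[ n\Delta^q=O(1),\qquad q=\frac{6\alpha+7-2\kappa}{2\alpha+5-2\kappa}. \]
This exponent increases with $\alpha$. As $\alpha\downarrow\frac12$, it tends to $\frac53$ when $\kappa=0$ and to $2$ when $\kappa=1$. So $\frac53$ is the largest exponent that works for every $\alpha>\frac12$ when nothing is assumed outside the window, and $2$ is the largest over $\cP_1$.

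Wang and Martin (2021) arrived at $\frac53$ for a different reason, through bounds on their trigonometric basis. Their proofs use Proposition~2.1 of Figueroa-L\'opez (2011), which assumes a Lipschitz density on a neighborhood of $D$. Theorem~\ref{t:one} shows that, for $\alpha<\frac32$, some assumption outside $D$ is necessary if $n\Delta^2=O(1)$ is to suffice uniformly.

\subsection{Case 2: Smoothness beyond the window}

Smoothness on $D'$ removes the boundary effect, but it does not remove the loss.

\begin{cond}\label{c:two}
$O=D$ or $O=D'$, no level is corrected, and $\gamma_j=\Delta h_j^{-1/2}$.
\end{cond}

\begin{thm}\label{t:two}
Under Conditions~\ref{c:all} and \ref{c:two}, $\Pi_n$ attains the exact rate
\[ \eps_n=t_n^{-\alpha/(2\alpha+1)}+\Delta^{2\alpha/(2\alpha+1)}+\Delta^{\alpha/2} \]
over $\cP'$.
\end{thm}

The middle term comes from pairs of jumps outside $D'$ whose sum falls in $D$. Because of it, observing beyond the horizon $\Delta^{-2}$ does not improve the rate. The continuous-observation rate is now attainable if and only if
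\[ n\Delta^{\min(3,\,\alpha+3/2)}=O(1). \]
For every $\alpha>\frac12$, this is weaker than the condition $n\Delta^2=O(1)$ used for adaptive projection estimators. For $\alpha\ge\frac32$, the barrier at $n\Delta^3$ applies to every procedure based on the window, however it corrects for bias.

\subsection{Case 3: Increments above a threshold}

Finally, suppose that only the small increments are discarded. The threshold $\rho$ may depend on $n$.

\begin{cond}\label{c:three}
\mbox{}
\begin{enumerate}
\item $O=\{x:|x|>\rho\}$, where $\Delta^{1/2}\le\rho\le a/4$.
\item Level $j$ is corrected if and only if $h_j\ge4\bar\rho$, where $\bar\rho=\max\{\rho,\Delta^{1/2}\log(1/\Delta)\}$.
\item $\gamma_j=\Delta^2h_j^{\kappa-9/2}$ at corrected levels, and $\gamma_j=\Delta h_j^{\kappa-5/2}$ at the others.
\end{enumerate}
\end{cond}

\begin{thm}\label{t:three}
Under Conditions~\ref{c:all} and \ref{c:three}, $\Pi_n$ attains the exact rate
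\[ \eps_n=t_n^{-\alpha/(2\alpha+1)}+(\rho\wedge\eta_1)^\alpha+\eta_2^\alpha+\Delta \]
over $\cP_\kappa$.
\end{thm}

As a function of the threshold, the rate has two plateaus. For $\rho\ge\eta_1$, it equals the rate in Theorem~\ref{t:one}, so the retained increments outside $D$ do not help. Lowering $\rho$ below $\eta_1$ reduces the discretization term, but the improvement stops by $\rho=\eta_2$. This is well above the scale $\Delta^{1/2}$ of a typical increment.

\section{Practical implementation}
\label{S:practical}

\subsection{Posterior computation}

The levels remain independent under $\Pi_n$. Let $I_K$ be the moment generating function of one coordinate of a uniform unit vector in $\RR^K$, and put
\[ g_j(s)=e^{-s-\omega t_ns^2}I_{K_j}(2\omega t_ns\|\hat\theta_j\|),\quad s>0. \]
The posterior odds of $\theta_j\ne0$ are $w_j(1-w_j)^{-1}\int g_j$. Given $\theta_j\ne0$, its length has density proportional to $g_j$. Given the length, its direction has a von Mises--Fisher distribution. Independent draws therefore require only one-dimensional integration and standard samplers.

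\subsection{Illustration}

To confirm that the extra terms are caused by discarding, we need a full-sample benchmark. Standard Richardson extrapolation is enough for this purpose. Let $f$ be a linear combination of the $\tilde f_{jk}$ at one level, with a unit coefficient vector, and fix an integer $l\ge1$. The function $t\mapsto\E f(X(t))$ vanishes at zero and has derivative $\int f\psi^\star$ there. By \eqref{eq:size}, each application of the generator costs at most two derivatives of $f$, so its derivative of order $l+1$ is $O(h_j^{-2l-5/2})$. Taylor's formula gives
\[ \sum_{i=1}^l(-1)^{i+1}\binom li\frac{\E f(X(i\Delta))}{i\Delta}=\int f\psi^\star+O(\Delta^lh_j^{-2l-5/2}). \]
Estimate each expectation by averaging over disjoint blocks of increments. The resulting estimator in $\cS_j$ has integrated variance $O(2^j/t_n)$. Balancing terms gives the rate $t_n^{-\alpha/(2\alpha+1)}+\Delta^{\alpha l/(2l+\alpha+5/2)}$ over $\cP_0$.

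The exponent of $\Delta$ approaches $\alpha/2$ as $l$ grows. This beats the exponents in Theorems~\ref{t:one} and \ref{t:three} for every $\alpha>\frac12$, and the one in Theorem~\ref{t:two} for $\alpha>\frac32$. The table lists the values for $\alpha=2$. In each row, the rate $t_n^{-2/5}$ is attainable when $n\Delta^q=O(1)$. All rows but the last are sharp.

\begin{center}
\begin{tabular}{llll}
\hline
Retained increments & Class & Discretization term & $q$\\
\hline
in $D$ & $\cP_0$ & $\Delta^{4/9}$ & $19/9$\\
in $D$ & $\cP_1$ & $\Delta^{4/7}$ & $17/7$\\
in $D$ & $\cP'$ & $\Delta^{4/5}$ & $3$\\
above $\rho=\Delta^{1/2}$ & $\cP_0$ & $\Delta^{8/13}$ & $33/13$\\
above $\rho=\Delta^{1/2}$ & $\cP_1$ & $\Delta^{8/11}$ & $31/11$\\
all & $\cP_0$ & $\Delta^s$, any $s<1$ & any $q<7/2$\\
\hline
\end{tabular}
\end{center}

\section{Discussion}
\label{S:discuss}

A loss function confined to the window spares the analyst from modeling the rest of the process. Theorems~\ref{t:one}--\ref{t:three} determine when this costs nothing in rate, and what it costs otherwise. The lower bounds hold for all procedures, so no choice of prior, learning rate, or loss based on the same increments can do better.

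Several questions remain. The least favorable processes depend on $\Delta$, and a fixed process may allow a faster rate. Our prior adapts to $\alpha$ but uses $\kappa$. The choice $\kappa=0$ is always valid, and the impossibility results of Liu and Gao (2019) suggest that adapting to both may be impossible. We have not treated thresholds below $\Delta^{1/2}$, or thresholded data over $\cP'$. Finally, the results concern rates only, and the finite-sample choice of $(\omega,\beta)$ has not been studied here.

\appendix

\section{Proofs of the theorems}
\label{A:thm}

Throughout, $n$ is large. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$, $\Delta$, $\rho$, $\beta$, the level, or the process within its class.

\subsection{Proof of the upper bounds}
\label{A:upper}

We prove (U) in all three cases at once. The first lemma controls the bias, and the second controls the fluctuations at all levels simultaneously.

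\begin{lem}\label{l:bias}
There is a non-random function $\psi^\dagger$ with $\|\psi^\dagger\|_{\alpha,D}\lesssim1$ and $\|\psi^\dagger-\psi^\star\|\lesssim\eps_n$ such that
\[ \|\E\hat\psi_j-\psi^\dagger\|\lesssim2^{-j\alpha}+\gamma_j,\quad j\le J. \]
\end{lem}

\begin{lem}\label{l:event}
For a constant $C_0$, the event
\[ \mathcal E_n=\{\|\hat\psi_j-\psi^\dagger\|\le C_0(2^{-j\alpha}+e_j)\text{ for all }j\le J\} \]
has probability tending to one, uniformly over the class.
\end{lem}

The third lemma bounds the posterior spread at one level, for any data.

\begin{lem}\label{l:level}
For every $s\ge e_j$,
\[ \omega t_n\int\|\theta_j-\hat\theta_j\|^2\,d\Pi_n\le(\beta+\omega)t_ns^2+K_j\log\Bigl(1+\frac{\|\hat\theta_j\|}{s}\Bigr)+\|\hat\theta_j\|+s+\log\frac{2K_j}{s}. \]
\end{lem}

In each case $e_{j+1}^2\ge2e_j^2$. At the switch from corrected to uncorrected levels, this uses $\Delta\le h_j^2$. Let $j_*$ be the largest $j\le J$ with $e_j\le2^{-j\alpha}$. Then $j_*\to\infty$, and
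\begin{equation}\label{eq:oracle}
2^{-j_*\alpha}\le2^\alpha\min_{j\le J}(2^{-j\alpha}+e_j)\lesssim\eps_n.
\end{equation}
To verify the last bound, let $\eta$ equal
\[ \eta_1,\qquad\max\{\Delta^{2/(2\alpha+1)},\Delta^{1/2}\},\qquad\min\{\eta_1,\max(4\bar\rho,\eta_2)\} \]
in Cases 1, 2, and 3, respectively. Then $\eta^\alpha\lesssim\eps_n$. The largest $j$ with $h_j\ge\eta$ and $2^j\le t_n^{1/(2\alpha+1)}$ satisfies $j\le J$, $\gamma_j\le h_j^\alpha\lesssim\eps_n$, and $2^j/t_n\le\eps_n^2$.

From now on we work on $\mathcal E_n$. For $j>j_*$, we have $\|\hat\theta_j\|\le C_1e_j$, where $C_1=C_0(3+2^r)$. Take $C^2=2C_1^2$ in Condition~\ref{c:all}. The posterior odds of $\theta_j\ne0$ are at most
\[ 2w_j\exp(\omega t_n\|\hat\theta_j\|^2)\le\exp(-\beta t_ne_j^2/2)\le\exp(-\beta2^{j-1}). \]
Summing over $j>j_*$ shows that all these levels vanish with posterior probability $1-o(1)$.

For $j\le j_*$, apply Lemma~\ref{l:level} with $s_j=2^{-j_*\alpha}2^{-(j_*-j)/2}\ge e_j$. Here $\|\hat\theta_j\|\lesssim2^{-j\alpha}$, so $\log(1+\|\hat\theta_j\|/s_j)\lesssim1+j_*-j$. Also $K_j\le rt_ns_j^2$ and $t_n^{-1/2}\le s_j\le1$. Hence
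\[ \int\|\theta_j-\hat\theta_j\|^2\,d\Pi_n\lesssim s_j^2(\beta+1+j_*-j)+t_n^{-1}\log t_n. \]
Take square roots, sum over $j\le j_*\le\log_2t_n$, and use \eqref{eq:oracle} to get
\[ \int\sum_{j\le j_*}\|\theta_j-\hat\theta_j\|\,d\Pi_n\lesssim\beta^{1/2}2^{-j_*\alpha}+t_n^{-1/2}(\log t_n)^{3/2}\lesssim\beta^{1/2}\eps_n. \]
Finally, $\sum_{j\le j_*}\hat\theta_j=\hat\psi_{j_*}$, which lies within $O(\eps_n)$ of $\psi^\star$. By Markov's inequality, the posterior probability in (U) is $O(\beta^{1/2}/M_n)+o(1)$ on $\mathcal E_n$. Together with Lemma~\ref{l:event}, this proves (U).

\subsection{Proof of the lower bounds}

It is enough to prove (L) for each term of $\eps_n$ separately. The first term is the known bound under continuous observation (Figueroa-L\'opez, 2009), and we recall why it holds in our classes. Choose $j$ with $h_j\asymp t_n^{-1/(2\alpha+1)}$. Consider compound Poisson processes whose L\'evy density is $1_{D'}$ plus smooth nonnegative bumps of height $ch_j^\alpha$ on a subset of the cells. The Varshamov--Gilbert bound gives at least $2^{2^j/8}$ such densities at mutual distance $\gtrsim ch_j^\alpha$. The Kullback--Leibler divergence between two of the path laws is at most $t_n$ times the squared distance, hence $O(c^22^j)$. For small $c$, Fano's inequality gives (L); see Tsybakov (2009, Chapter~2).

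The other terms come from a failure of identifiability. Call two processes {\em twins on $O$} if their laws of $Y$ have the same restriction to $O$. Their {\em separation} is the $L_2(D)$ distance between their L\'evy densities.

\begin{lem}\label{l:twins}
Let $\Delta$ be small and $\rho\ge\Delta^{1/2}$. The class $\cP_\kappa$ contains twins on $\{|x|>\rho\}$ with separation at least a constant times each of
\[ \text{\rm(a)}\ \Delta,\qquad\text{\rm(b)}\ (\rho\wedge\eta_1)^\alpha,\qquad\text{\rm(c)}\ \eta_2^\alpha. \]
The class $\cP'$ contains twins on $D'$ with separation at least a constant times each of
\[ \text{\rm(d)}\ \Delta^{2\alpha/(2\alpha+1)},\qquad\text{\rm(e)}\ \Delta^{\alpha/2}. \]
\end{lem}

Twins give the same law to $(Z_1,\dots,Z_n)$, so they have the same mean measure $\E\widetilde\Pi_n$. The balls about their two densities with radius one third of the separation are disjoint, and one of them has mean measure at most $\frac12$. Theorem~\ref{t:one} now follows from (b) with $\rho=a/4$, Theorem~\ref{t:two} from (d) and (e), and Theorem~\ref{t:three} from (a)--(c).

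\section{Proofs of the lemmas}
\label{A:lem}

\subsection{Proof of Lemma~\ref{l:bias}}

{\em Preliminaries.} We use two standard facts about Besov spaces (Triebel, 1983; DeVore and Lorentz, 1993). First, the distance from $g$ to $\cS_j$ is $O(2^{-j\alpha}\|g\|_{\alpha,D})$. Second, $\psi^\star$ has an extension $\bar\psi$ from $D$ (from $D'$ in Case~2), supported in a fixed compact set, whose Fourier transform satisfies
\begin{equation}\label{eq:tail}
\int_{|u|\ge v}|\cF\bar\psi(u)|^2\,du\lesssim(1+v)^{-2\alpha},\quad v\ge0.
\end{equation}
Conversely, \eqref{eq:tail} implies a bounded Besov norm and, for $\alpha>\frac12$, a bounded supremum norm.

The function $g=\psi^\star1_D$ satisfies
\[ \|g(\cdot+y)-g\|_2\le\|\bar\psi(\cdot+y)-\bar\psi\|_2+\|\bar\psi\|_\infty(2|y|)^{1/2}\lesssim|y|^{1/2}. \]
It therefore obeys \eqref{eq:tail} with $\frac12$ in place of $\alpha$.

For $\Delta^{1/2}\le h\le b-a$, call $f$ {\em $h$-regular} if it is smooth, supported in $D$, and $\|f^{(k)}\|_2\lesssim h^{-k}$ for each $k$. Then $\|f^{(k)}\|_\infty\lesssim h^{-k-1/2}$. For $g=\psi^\star1_D$ or $g=\bar\psi$, and $q=1,2$, Cauchy--Schwarz on dyadic frequency blocks gives
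\begin{equation}\label{eq:blocks}
\int(1+u^2)^q|\cF f|\,|\cF g|\,du\lesssim\sum_{i\ge0}2^{i(2q-1/2)}\min\{1,(2^ih)^{-2q}\}\lesssim h^{1/2-2q}.
\end{equation}

The map $g\mapsto\sum_k\langle g,\tilde f_{jk}\rangle f_{jk}$ is a projection onto $\cS_j$, with norm bounded uniformly in $j$. So it approximates $\psi^\dagger$ with error $O(2^{-j\alpha})$, and it suffices to show that
\begin{equation}\label{eq:goal}
\Bigl|\E\hat\Psi_j(f)-\int f\psi^\dagger\Bigr|\lesssim h_j^\alpha+\gamma_j
\end{equation}
whenever $f$ is a combination of the $\tilde f_{jk}$ with a unit coefficient vector. Such an $f$ is $h_j$-regular and vanishes within $h_j/4$ of the endpoints of $D$.

\medskip\noindent
{\em Small-time expansion.} We condition on the number of large jumps, as in Figueroa-L\'opez (2011). Let $a_0=\min(1/2,a'/8)$, and let $\Lambda$ be the restriction of $\Psi$ to $\{|x|>a_0\}$. Its mass is $\lambda\lesssim1$. Let $S$ be $X$ with those jumps removed, with semigroup $T_t$ and generator
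\[ Ag=\mu_0g'+\tfrac12\sigma^2g''+\int_{|y|\le a_0}\{g(\cdot+y)-g-yg'\}\,\Psi(dy),\qquad|\mu_0|\lesssim1. \]
The symbol of $A$ is $O(1+u^2)$, and $\|A^qf\|_\infty\lesssim h^{-2q-1/2}$ for $h$-regular $f$. For $t\le1$ we have $\E S_t^2\lesssim t$, and so
\begin{equation}\label{eq:moments}
\E(1\wedge Y^2)\lesssim\Delta.
\end{equation}
Moreover, $\log\E e^{uS_t}\lesssim t(1+u^2)e^{ua_0}$ for $u>0$. This is bounded at $u=3a^{-1}\log(1/t)$, so $\prob(S_t\ge a)\lesssim t^3$. Writing $F_f(t)=t^{-1}\E f(X(t))$, we obtain
\begin{equation}\label{eq:F}
F_f(t)=\Phi(t)+O(t^2h^{-1/2}),\qquad\Phi(t)=\int T_tf\,d\Lambda_t,
\end{equation}
where $\Lambda_t=e^{-\lambda t}\sum_{k\ge1}t^{k-1}\Lambda^{*k}/k!$. Note that $\Lambda_0=\Lambda$ and $\Phi(0)=\int f\psi^\star$. The first two derivatives of $\Lambda_t$ are bounded in total variation. Hence, for $q=1,2$ and $t\le2\Delta\le2h^2$,
\begin{equation}\label{eq:Phi}
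\Phi^{(q)}(t)=\int T_tA^qf\,d\Lambda+O(h^{3/2-2q}).
\end{equation}

Suppose the process is in $\cP_\kappa$. The part of the integral in \eqref{eq:Phi} over $D$ is $O(h^{1/2-2q})$, by Plancherel's formula and \eqref{eq:blocks}. For the rest, fix $x$ with $d=d(x)\ge h$, and put
\[ A_dg=\int_{d/3<|y|\le a_0}g(\cdot+y)\,\Psi(dy). \]
This operator has norm $O(d^{-2})$ on bounded functions and commutes with $A$. The value of $(A-A_d)g$ at a point depends only on $g$ within distance $d/3$. Therefore $(A-A_d)^qf(x)=0$ for $q=1,2$, that is,
\[ Af(x)=A_df(x),\qquad A^2f(x)=(2A_dA-A_d^2)f(x). \]
Combined with the supremum bounds, this gives, for all $x$,
\[ |A^qf(x)|\lesssim h^{3/2-2q}\{h+d(x)\}^{-2}. \]
The same bound holds for $T_tA^qf$, because $\prob(|S_t|>d/2)\lesssim1\wedge(h/d)^2$. By \eqref{eq:kappa} and $\lambda\lesssim1$,
\[ \int_{D^c}\{h+d(x)\}^{-2}\,\Lambda(dx)\lesssim\int_0^\infty(h+y)^{-3}y^\kappa\,dy\lesssim h^{\kappa-2}. \]
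Since $\kappa\le1$, we conclude that $|\Phi^{(q)}(t)|\lesssim h^{\kappa-1/2-2q}$. Taylor's formula now yields, for every $h$-regular $f$,
\begin{align}
F_f(\Delta)&=\textstyle\int f\psi^\star+O(\Delta h^{\kappa-5/2}),\label{eq:first}\\
2F_f(\Delta)-F_f(2\Delta)&=\textstyle\int f\psi^\star+O(\Delta^2h^{\kappa-9/2}).\label{eq:second}
\end{align}

\medskip\noindent
{\em Case 1.} Take $\psi^\dagger=\psi^\star$ and use \eqref{eq:first}.

\medskip\noindent
{\em Case 2.} The signed measure $\Lambda-\bar\psi\,dx$ has bounded variation and vanishes on $D'$. Outside $D'$, Chebyshev's inequality gives $|T_\Delta f|\lesssim\Delta h^{-1/2}$. Also $\Lambda_\Delta-\Lambda$ has variation $O(\Delta)$. With $\psi^\dagger=\E\bar\psi(\cdot-S_\Delta)$, it follows from \eqref{eq:F} that
\begin{equation}\label{eq:buffer}
F_f(\Delta)=\textstyle\int f\psi^\dagger+O(\Delta h^{-1/2})
\end{equation}
for every $h$-regular $f$. This is \eqref{eq:goal}.

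\medskip\noindent
{\em Case 3.} Define
\[ Mf(x)=\E\bigl[\{f(x+Y)-f(x)-f'(x)\sin Y\}\,1(|Y|\le\rho)\bigr]+f'(x)\,\E\sin Y. \]
The L\'evy--Khintchine formula gives $|\E\sin Y|\lesssim\Delta$. With \eqref{eq:moments}, this shows that $M$ is a Fourier multiplier with symbol $O(\Delta(1+u^2))$. Let $\bar\psi_0$ be the part of $\bar\psi$ with frequencies $|u|\le\Delta^{-1/2}$, and take $\psi^\dagger=\bar\psi+M^*\bar\psi_0$, where $M^*$ is the adjoint. By \eqref{eq:blocks}, $|\int f(\psi^\dagger-\psi^\star)|\lesssim\Delta h^{-3/2}$. So \eqref{eq:first} proves \eqref{eq:goal} at uncorrected levels.

Now let $j$ be corrected, $h=h_j$, and $f$ be as in \eqref{eq:goal}. The symmetric function $c_f$ vanishes if either argument is zero, and also if both lie in $[-\rho,\rho]$. Thus
\begin{align*}
\E c_f(Z_1,Z_2)&=\E c_f(Y_1,Y_2)-2\E\{c_f(Y_1,Y_2)\,1(|Y_2|\le\rho)\}\\
&=\E f(X(2\Delta))-2\E f(Y)-2\E Mf(Y).
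\end{align*}
It follows that
\[ \E\hat\Psi_j(f)=2F_f(\Delta)-F_f(2\Delta)+F_{Mf}(\Delta). \]
Because $\rho\le h/4$, the function $(h^2/\Delta)Mf$ is supported in $D$ and is $h$-regular. Apply \eqref{eq:first} to it, and \eqref{eq:second} to $f$, to get
\[ \E\hat\Psi_j(f)=\int f\bar\psi+\int(Mf)\bar\psi+O(\Delta^2h^{\kappa-9/2}). \]
Replacing $\bar\psi$ by $\bar\psi_0$ in the second integral costs at most $\|Mf\|_2\|\bar\psi-\bar\psi_0\|_2\lesssim\Delta h^{-2}\Delta^{\alpha/2}\le h^\alpha$. This proves \eqref{eq:goal}.

\medskip\noindent
{\em Properties of $\psi^\dagger$.} In Cases 2 and 3,
\[ |\cF(\psi^\dagger-\bar\psi)(u)|\lesssim\min\{1,\Delta(1+u^2)\}\,|\cF\bar\psi(u)|. \]
So $\psi^\dagger$ satisfies \eqref{eq:tail}, and $\|\psi^\dagger-\psi^\star\|^2\lesssim\sum_{i\ge0}\min(1,\Delta4^i)^24^{-i\alpha}$. This sum is $O(\Delta^{\alpha\wedge2})$ for $\alpha\ne2$ and $O(\Delta^2\log(1/\Delta))$ for $\alpha=2$. In both cases it is $O(\eps_n^2)$.

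\subsection{Proof of Lemma~\ref{l:event}}

By Lemma~\ref{l:bias}, it suffices to bound $\|\hat\psi_j-\E\hat\psi_j\|$. Fix a level, and write $K=K_j$, $h=h_j$, and $\mathbf f=(\tilde f_{jk})_k$. Then $|\mathbf f|\lesssim K^{1/2}1_D$ and $|\mathbf f'|\lesssim K^{3/2}1_D$.

Let $\Delta p_l$ be the probability that $Y$ lies in the middle half of cell $l$. Let $\tilde\gamma_j$ be $\Delta h^{-1/2}$ in Case~2 and $\Delta h^{\kappa-5/2}$ otherwise. Choose rescaled copies $\chi_l\ge0$ of a smooth cutoff, supported in cell $l$ and equal to one on its middle half. Applying \eqref{eq:first} or \eqref{eq:buffer} to the $h$-regular function $(h\sum p_l^2)^{-1/2}\sum p_l\chi_l$ gives
\[ \textstyle\sum_lp_l^2\lesssim h(1+\tilde\gamma_j^2). \]

Put $\zeta_i=\mathbf f(Y_i)-\E\mathbf f(Y_i)$ and $V_j=t_n^{-1}|\sum_i\zeta_i|^2$. By \eqref{eq:moments}, $\E V_j\lesssim K$ and $\E|\zeta_1|^4\lesssim K^2\Delta$. The covariance matrix $\Sigma$ of $\zeta_1$ is dominated by the block diagonal matrix $\E\,\mathbf f(Y)\mathbf f(Y)^\top$, so $\mathrm{tr}\,\Sigma^2\lesssim K^2\Delta^2\sum p_l^2$. The diagonal and off-diagonal terms of $V_j$ are uncorrelated. Hence
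\[ \mathrm{Var}\,V_j\le t_n^{-2}\{n\E|\zeta_1|^4+2n^2\,\mathrm{tr}\,\Sigma^2\}\lesssim K^2/t_n+K+K\tilde\gamma_j^2. \]
By Chebyshev's inequality, the probability that $V_j>\E V_j+t_n(4^{-j\alpha}+e_j^2)$ is at most a constant times
\[ \frac1{t_n}+\frac{2^j}{(t_n4^{-j\alpha}+2^j)^2}+\frac{2^j\tilde\gamma_j^2}{(2^j+t_n\gamma_j^2)^2}. \]
Summed over $j\le J$, the first term is $O(t_n^{-1}\log t_n)$ and the second is $O(t_n^{-1/(2\alpha+1)})$. At uncorrected levels, $\tilde\gamma_j=\gamma_j$ and the third term is at most $1/t_n$. At corrected levels it is $O(\Delta^2/h_j^4)$, which sums to $O(\log^{-4}(1/\Delta))$. This handles the first sum in $\hat\Psi_j$.

For the correction, we claim that
\[ |c_{\mathbf f}(x,y)|\lesssim K^{3/2}(1\wedge|x|)(1\wedge|y|). \]
By symmetry, assume $|y|\le|x|$. If $|x|<a/2$, then the left side vanishes. Otherwise $1\wedge|x|\gtrsim1$, and each of $\mathbf f(x+y)-\mathbf f(x)$, $\mathbf f(y)$, $\mathbf f'(x)\sin y$, and $\mathbf f'(y)$ is $O(K^{3/2}(1\wedge|y|))$. This proves the claim. By \eqref{eq:moments}, the vector of corrections has total variance $O(K^3/n)$. It therefore deviates from its mean by more than $(2^j/t_n)^{1/2}$ with probability $O(\Delta/h_j^2)$. Over the corrected levels, these probabilities sum to $O(\log^{-2}(1/\Delta))$.

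\subsection{Proof of Lemma~\ref{l:level}}

Let $\mathcal Z=\int\exp(-\omega t_n\|\theta_j-\hat\theta_j\|^2)\,d\Pi$. The Kullback--Leibler divergence of the posterior of $\theta_j$ from its prior is nonnegative, so the left side of the lemma is at most $-\log\mathcal Z$.

The continuous part of the prior has density $e^{-|x|}/(K_jv|x|^{K_j-1})$, where $v$ is the volume of the unit ball. Restricting the integral to the ball of radius $s$ about $\hat\theta_j$ gives
\[ \mathcal Z\ge w_j\,e^{-\omega t_ns^2}\,e^{-\|\hat\theta_j\|-s}\,\frac{s}{K_j}\Bigl(1+\frac{\|\hat\theta_j\|}{s}\Bigr)^{-K_j}. \]
Take logarithms and use $e_j\le s$.

\subsection{Proof of Lemma~\ref{l:twins}}

Limits in this proof are as $\Delta\to0$. We identify integrable functions with measures, write $\delta_x$ for a point mass, and put $\delta=\delta_0$. Powers, inverses, exponentials, and logarithms of measures refer to convolution.

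\medskip\noindent
{\em Norms.} Let $m(x)=(1+x^2)^{-1}$. For a signed measure $U$, define
\[ \|U\|_m=\sup_x\,(|U|*m)(x)/m(x). \]
This is a Banach algebra norm that dominates total variation. We have $\|\delta_y\|_m\le(1+|y|)^2$. Also $\|m^{(k)}\|_m<\infty$ for every $k$, since $m*m\le2\pi m$ and $|m^{(k)}|\lesssim m$. Below, $U$ denotes a measure with $\|U\|_m\lesssim1$, which may change at each occurrence.

For smooth $g$ and $0<h\le1$, let $|g|_h=\max_{0\le k\le r+1}h^k\|g^{(k)}\|_m$. Then $|U*g|_h\lesssim|g|_h$, and
\begin{equation}\label{eq:norms}
|g(x)|\le4h^{-1}|g|_h\,m(x),\qquad\|g\|_2\le h^{-1/2}|g|_h,\qquad\|g\|_{\alpha,D'}\lesssim h^{-\alpha-1/2}|g|_h.
\end{equation}
The first bound follows from $|g(x)|\le\int_x^{x+1}(|g|+|g'|)\le2\{(|g|+|g'|)*m\}(x)$. The others follow from $\|g^{(k)}\|_2^2\le\|g^{(k)}\|_1\|g^{(k+1)}\|_1$ and $\|\nabla_y^rg\|_2\le\min(2^r\|g\|_2,y^r\|g^{(r)}\|_2)$.

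Given a scale $h\to0$, call $g=g_1+g_2$
\begin{itemize}
\item {\em tame} if $|g_1|_h\lesssim h^{\alpha+1/2}$ and $|g_2|_1=o(1)$;
\item {\em negligible} if $|g_1|_h=o(h^{\alpha+1/2})$ and $|g_2|_1=o(h^\alpha)$.
\end{itemize}
By \eqref{eq:norms} and $\alpha>\frac12$, a tame function is uniformly $o(m)$ and has bounded Besov norm. A negligible function is tame and has $L_2$ norm $o(h^\alpha)$.

Fix $\varphi=\chi^8$, where $\chi$ is smooth, nonzero, supported in $[0,1]$, and $0\le\chi\le\frac12$. Then $|\varphi^{(k)}|\lesssim\varphi^{1/2}$ for $k\le4$. Put $\varphi_{h,x}=h^{-1}\varphi((\cdot-x)/h)$, so that $|\varphi_{h,x}^{(k)}|_h\lesssim h^{-k}$ for bounded $x$. Let $x_0=(a+b)/2$.

\medskip\noindent
{\em Adjusting the large jumps.} Let $Q_0$ and $Q_1$ be the time-$\Delta$ laws of two L\'evy processes, and suppose that $Q_0=H*Q_1$ with $\|H\|_m\lesssim1$. Given a density $\Xi_0\ge0$ with $\|\Xi_0\|_m\lesssim1$, define
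\[ \Xi_1=\Xi_0+\Delta^{-1}\log\{\delta+(H-\delta)*(\delta-e^{-\Delta\Xi_0})\}. \]
The series converges for small $\Delta$, and expanding it gives
\begin{equation}\label{eq:expand}
\Xi_1=\Xi_0+v+\Delta\,v*U,\qquad v=(H-\delta)*\Xi_0.
\end{equation}
Since $H$ has total mass one, $\Xi_0$ and $\Xi_1$ have the same total mass $\lambda$. By construction, $e^{\Delta\Xi_1}-\delta=H*(e^{\Delta\Xi_0}-\delta)$.

Suppose that $\Xi_1\ge0$. Add to the $i$th process an independent compound Poisson process with L\'evy density $\Xi_i$. The increment laws become $P_i=e^{-\lambda\Delta}Q_i*e^{\Delta\Xi_i}$, and the last identity gives
\begin{equation}\label{eq:twin}
P_1-P_0=e^{-\lambda\Delta}(Q_1-Q_0).
\end{equation}
So the two processes are twins outside the support of $Q_1-Q_0$.

\medskip\noindent
{\em Proof of (a).} Take the pure drifts $Q_0=\delta$ and $Q_1=\delta_\Delta$, and $\Xi_0=m$. Then $v=m(\cdot+\Delta)-m$ has $|v|_1\lesssim\Delta$ and $\|v\|\asymp\Delta$. By \eqref{eq:norms} and \eqref{eq:expand}, $\Xi_1$ is nonnegative, both processes lie in $\cP_\kappa$, and the separation is of order $\Delta$. Since $\Delta\le\rho$, they are twins by \eqref{eq:twin}.

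\medskip\noindent
{\em A pair of small-jump laws.} We use the following criterion (Warde and Katti, 1971): a positive probability sequence $(q_k)_{k\ge0}$ with $q_k^2\le q_{k-1}q_{k+1}$ for all $k\ge1$ is compound Poisson, with jumps in the positive integers.

For $0<p\le1/200$ and $0<\ell\le h\le1$, let $G_0$ and $G_1$ put the following masses at $0,-\ell,-2\ell,\dots$:
\begin{align*}
G_0:&\quad1-12p,\ \ 10p,\ \ p,\ \ p/2,\ \ p/4,\ \ p/8,\ \dots\\
G_1:&\quad1-11p,\ \ 8p,\ \ 2p,\ \ p/2,\ \ p/4,\ \ p/8,\ \dots
\end{align*}
Both sequences are log-convex, and both laws have mean $-16p\ell$. Their difference is
\[ W=G_1-G_0=p(\delta-2\delta_{-\ell}+\delta_{-2\ell}). \]
Let $\Gamma$ be the geometric law with mass proportional to $e^{-k\ell/h}$ at $-k\ell$, $k\ge0$. Let $\tau$ be either $0$ or $(\ell/h)^2$, and in the latter case assume $\ell/h\to0$. Sums of log-convex sequences are log-convex, so $(G_i+\tau\Gamma)/(1+\tau)$ is compound Poisson with negative jumps. These two laws have a common mean, which lies in $[-\ell,0]$. Let $Q_0$ and $Q_1$ be their centered versions. Then $Q_1-Q_0$ is supported in $[-2\ell,\ell]$.

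The process with time-$\Delta$ law $Q_i$ has a L\'evy measure $\nu_i$ on $(-\infty,0)$, and
\[ \int x^2\,\nu_i(dx)=\mathrm{Var}(Q_i)/\Delta\lesssim(p\ell^2+\tau h^2)/\Delta. \]
Since the process is centered, its drift parameter is bounded by the same integral. Each choice below has $p\ell^2+\tau h^2\le\Delta$. These components then contribute a bounded amount to \eqref{eq:size}, and nothing to \eqref{eq:kappa} or to the density on $D'$.

The generating function of the sequence for $G_1$ is within $35p$ of one on $|z|\le3/2$. By Cauchy's estimates, $G_1^{-1}-\delta$ has mass $O(p(2/3)^k)$ at $-k\ell$, so $\|G_1^{-1}-\delta\|_m\lesssim p$. Thus $Q_0=H*Q_1$, where
\[ H-\delta=-W*(G_1+\tau\Gamma)^{-1},\qquad\|H\|_m\lesssim1. \]
We take $\Xi_0=m+\xi$ for a bump $\xi\ge0$. In \eqref{eq:expand}, write $v=v_m+v_\xi$ accordingly. Since $W$ is a second difference, $|v_m|_1\lesssim p\ell^2$. Each choice below has $p\ell^2=o(h^\alpha)$, so $v_m$ is negligible.

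\medskip\noindent
{\em Proof of (b).} Take
\[ h=\ell=\min(\eta_1,\rho/2),\qquad p=h^{\alpha+1/2-\kappa},\qquad\tau=0,\qquad\xi=h^\kappa\varphi_{h,b}. \]
Then $p\to0$ and $p\ell^2=h^{\alpha+5/2-\kappa}\le\Delta$. The bump $\xi$ vanishes on $D$. Its mass within distance $y$ of $D$ is $O(h^{\kappa-1}(y\wedge h))=O(y^\kappa)$.

We have $v_\xi=-W*\xi+p\,W*\xi*U$ and $|W*\xi|_h\lesssim ph^\kappa=h^{\alpha+1/2}$. So $\Xi_1-\Xi_0$ equals the tame function $-W*\xi$ plus a negligible one. Hence $0\le\Xi_1\le2\Xi_0$, and both processes lie in $\cP_\kappa$. On $[b-h,b]$, we have $-W*\xi=2p\,\xi(\cdot+h)$, whose $L_2$ norm is of order $ph^{\kappa-1/2}=h^\alpha$. Since $2\ell\le\rho$, the processes are twins.

\medskip\noindent
{\em Proof of (c).} By (a), we may assume $\Delta=o(\eta_2^\alpha)$. Take
\[ h=\eta_2,\qquad\ell=\Delta^{1/2}/2,\qquad p=1/200,\qquad\tau=(\ell/h)^2,\qquad\xi=h^\kappa\varphi_{h,b}. \]
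Then $\tau\to0$, $2\ell\le\rho$, and $\tau^2h^\kappa=h^{\alpha+1/2}/16$. Expanding the inverse in $\tau$ gives
\[ v_\xi=-W*G_1^{-1}*\xi+\tau\,\Gamma*W*G_1^{-2}*\xi+\tau^2\,W*\xi*U. \]
The last term is negligible, because $|W*\xi|_h\lesssim\tau h^\kappa$.

Each of $W*G_1^{-1}$ and $W*G_1^{-2}$ has geometrically decaying masses $c_k$ at $-k\ell$. Their generating functions equal $p(1-z)^2\{1+O(1-z)\}$ near $z=1$. So $\sum c_k=\sum kc_k=0$ and $\sum k^2c_k=2p$. In $\sum_kc_k\,\xi(\cdot+k\ell)$, the Taylor remainder of order $i$ has $|\cdot|_h$ norm $O(\tau^{i/2}h^\kappa)$. Use $i=5$ in the first term of $v_\xi$ and $i=3$ in the second. Also $|\Delta v_\xi*U|_h\lesssim\Delta\tau h^\kappa=4h^2\tau^2h^\kappa$. We obtain, for constants $d_2,d_3,d_4$,
\begin{equation}\label{eq:c}
\Xi_1-\Xi_0=\sum_{i=2}^4d_i\ell^i\xi^{(i)}+p\tau\ell^2\,\Gamma*\xi''+\text{a negligible function}.
\end{equation}

The sum in \eqref{eq:c} is supported in $[b,b+h]$ and vanishes on $D$. By the choice of $\varphi$, its absolute value is at most
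\[ O(\tau)\,(h^{\kappa-1}\xi)^{1/2}\le\xi/2+O(\tau^2h^{\kappa-1})=\xi/2+O(h^{\alpha-1/2}). \]
The second term in \eqref{eq:c} has $|\cdot|_h$ norm $O(\tau^2h^\kappa)$, so it is tame. Therefore $0\le\Xi_1\le2\Xi_0$, and both processes lie in $\cP_\kappa$.

For the separation, convergence of Riemann sums gives, uniformly in $z\in[0,1]$,
\[ h^{3-\kappa}(\Gamma*\xi'')(b-hz)\to\int_0^\infty e^{-y}\varphi''(y-z)\,dy=e^{-z}\int e^{-y}\varphi(y)\,dy>0. \]
So the second term in \eqref{eq:c} has $L_2(D)$ norm $\gtrsim\tau\ell^2h^{\kappa-5/2}\asymp h^\alpha$.

\medskip\noindent
{\em Proof of (d).} Let $h=\Delta^{2/(2\alpha+1)}$, so that $\Delta=h^{\alpha+1/2}$, and put
\[ g=\varphi_{h,-b'}+\varphi_{h,b'+x_0}-2\varphi_{1,-1}. \]
This function vanishes on $D'$, integrates to zero, and satisfies $|g|_h\lesssim1$ and $g\ge-m/2$. Define
\[ \Xi_0=m,\qquad\Xi_1=m+\Delta^{-1}\log(\delta+\Delta\,g*e^{-\Delta m}). \]
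These have equal total mass, and $e^{\Delta\Xi_1}=e^{\Delta\Xi_0}+\Delta g$. Expanding the logarithm gives
\[ \Xi_1=m+g-\Delta\,g*(m+g/2)+\Delta^2\,g*U. \]
The third term is tame and the fourth is negligible. So $\Xi_1\ge0$, and the compound Poisson processes with L\'evy densities $\Xi_0$ and $\Xi_1$ belong to $\cP'$ and are twins on $D'$. On $D$,
\[ g*(m+g/2)=\varphi_{h,-b'}*\varphi_{h,b'+x_0}+O(1). \]
The convolution on the right is supported in $[x_0,x_0+2h]$ and has $L_2$ norm of order $h^{-1/2}$. The separation is therefore of order $\Delta h^{-1/2}=h^\alpha$.

\medskip\noindent
{\em Proof of (e).} By (d), we may assume $\alpha<\frac32$. Return to the small-jump laws, with
\[ h=\ell=\Delta^{1/2}/2,\qquad p=1/200,\qquad\tau=0,\qquad\xi=h^{\alpha+1/2}\varphi_{h,x_0}. \]
Both $\xi$ and $v_\xi$ are tame, and $\Xi_1-\Xi_0-v_\xi$ is negligible. So $\Xi_1\ge0$, and the processes belong to $\cP'$ and are twins on $D'$. The measure $H-\delta$ has mass $-p/(1-11p)$ at zero, and the rest of it lies on $\{-h,-2h,\dots\}$. Hence $v_\xi=-p\,\xi/(1-11p)$ on $[x_0,x_0+h]$, and the separation is $\gtrsim h^\alpha\asymp\Delta^{\alpha/2}$. \qed

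\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Buchmann, B. and Gr\"ubel, R. (2003). Decompounding: an estimation problem for Poisson random sums. {\em Annals of Statistics}, 31:1054--1074.
\item DeVore, R.~A. and Lorentz, G.~G. (1993). {\em Constructive Approximation}. Springer.
\item Duval, C. (2013). Density estimation for compound Poisson processes from discrete data. {\em Stochastic Processes and their Applications}, 123:3963--3986.
\item Duval, C. and Mariucci, E. (2021). Spectral-free estimation of L\'evy densities in high-frequency regime. {\em Bernoulli}, 27. {\tt arXiv:1702.08787}.
\item Figueroa-L\'opez, J.~E. (2009). Nonparametric estimation for L\'evy models based on discrete-sampling. {\em IMS Lecture Notes--Monograph Series}, 57:117--146.
\item Figueroa-L\'opez, J.~E. (2011). Sieve-based confidence intervals and bands for L\'evy densities. {\em Bernoulli}, 17:643--670.
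\item Gao, C. and Zhou, H.~H. (2016). Rate exact Bayesian adaptation with modified block priors. {\em Annals of Statistics}, 44:318--345.
\item Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. {\em Annals of Statistics}, 43:2259--2295.
\item Kappus, J. (2015). Nonparametric estimation for irregularly sampled L\'evy processes. {\tt arXiv:1511.05780}.
\item Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. {\em Electronic Journal of Statistics}, 13. {\tt arXiv:1712.07801}.
\item Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. {\em Scandinavian Journal of Statistics}, 36:270--296.
\item Nickl, R., Rei{\ss}, M., S\"ohl, J., and Trabs, M. (2016). High-frequency Donsker theorems for L\'evy measures. {\em Probability Theory and Related Fields}, 164:61--108.
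\item Triebel, H. (1983). {\em Theory of Function Spaces}. Birkh\"auser.
\item Tsybakov, A.~B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.
\item Ueltzh\"ofer, F.~A.~J. and Kl\"uppelberg, C. (2011). An oracle inequality for penalised projection estimation of L\'evy densities from high-frequency observations. {\em Journal of Nonparametric Statistics}, 23:967--989.
\item Wang, Z. and Martin, R. (2021). Gibbs posterior inference on a L\'evy density under discrete sampling. {\tt arXiv:2109.06567}.
\item Warde, W.~D. and Katti, S.~K. (1971). Infinite divisibility of discrete distributions, II. {\em Annals of Mathematical Statistics}, 42:1088--1090.
\end{list}

\end{document}
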